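\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Oracle Complexity of Non-smooth Variable Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable projection minimizes $f(x,y)+r_1(x)+r_2(y)$ by eliminating a block $y$ in which the objective is $\mu$-strongly convex. For non-convex $f$ and non-smooth regularizers, van Leeuwen and Aravkin bounded the number of outer iterations of an inexact version of the method. Under their assumptions, we determine the optimal number of inner iterations, and of gradient evaluations overall, up to absolute constants. Let $\kappa=L_{yy}/\mu\ge1$, let $M=L_{xy}^2/\mu$, and let $\Delta$ bound the initial gap. Finding a feasible point whose reduced gradient mapping with step $1/\ell$ has norm at most $\epsilon$ takes $\Theta(\sqrt\kappa\,\ell\log(1+M/\ell)\,\Delta/\epsilon^2)$ inner iterations for small $\epsilon$. The upper bound is deterministic, and the lower bound, including its logarithm, holds for all randomized methods. The logarithm is caused by constraints on $x$. When $r_1$ is finite everywhere, one final \emph{ascent} step removes it, and the optimal count becomes $\Theta(\sqrt\kappa\min\{\ell,M\}\Delta/\epsilon^2)$.
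\end{abstract}

\section{Introduction}
This paper is about the cost of finding stationary points of
\begin{equation}\label{eq:problem}
\min_{x,y}\ \Phi(x,y):=f(x,y)+r_1(x)+r_2(y).
\end{equation}
The coupling $f$ is smooth and possibly non-convex. The terms $r_1,r_2$ are proper, closed and convex, with computable proximal maps, and $F=f+r_2$ is $\mu$-strongly convex in $y$. Eliminating $y$ gives
\[
\ol y(x)=\argmin_y F(x,y),\qquad \ol f(x)=F(x,\ol y(x)),\qquad \ol F=\ol f+r_1 .
\]
We ask how many partial gradients of $f$ are needed to make $\ol F$ approximately stationary.

\subsection{Motivating examples}
Problems of this form include the calibration of a linear model, where $f=\|A(x)y-b\|^2$ and $r_2$ imposes sparsity or positivity \cite{vLA}, and penalty formulations of PDE-constrained problems, where $y$ is a discretized state \cite{ADvL}. In large instances, $\ol y(x)$ is computed iteratively and these inner iterations dominate the work. Strong convexity may come only from a small Tikhonov term. The dependence of the cost on $\mu$ then matters as much as its dependence on the accuracy.

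\subsection{Approach}
Variable projection (VP) was introduced by Golub and Pereyra \cite{GP} for separable least squares, and extended to \eqref{eq:problem} by van Leeuwen and Aravkin \cite{vLA}. Let $L_{xx},L_{xy},L_{yy}$ be the block Lipschitz constants of $\nabla f$, and put
\[
\kappa=L_{yy}/\mu,\qquad M=L_{xy}^2/\mu,\qquad \ol L=L_{xx}+M.
\]
They show that $\nabla\ol f$ is $\ol L$-Lipschitz. Their convergence theorem \cite[Thm.~2.5]{vLA} concerns proximal gradient steps of length $1/\ol L$ under a relative error condition. It gives $\cO(\ol L\Delta/\epsilon^2)$ outer iterations for accuracy $\epsilon$ and initial gap $\Delta$. Inner iterations are counted there only when $\ol f$ is convex.

For non-convex quadratic penalty problems, Aravkin, Drusvyatskiy and van Leeuwen \cite{ADvL} use $\cO(\sqrt\kappa\log k)$ accelerated inner iterations at outer step $k$. This scheme leads to a total of order $\sqrt\kappa\,\ol L\Delta\epsilon^{-2}\log(1/\epsilon)$. The longer step $1/L_{xx}$, familiar from alternating minimization \cite{BST}, improves $\ol L$ to $L_{xx}$ when $r_1=0$, but leaves the factor $\log(1/\epsilon)$. Other work treats local convergence of inexact VP \cite{EJ}, stochastic inf-projection problems \cite{Yan}, and optimal block complexities for smooth, jointly strongly convex problems \cite{GKM}. We know of no earlier matching bounds for \eqref{eq:problem}.

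More is known if $y$ is \emph{maximized} out. For $L$-smooth, nonconvex--strongly-concave problems, the complexity is $\sqrt\kappa L\Delta/\epsilon^2$ up to logarithms \cite{LJJ,Li,Zhang}, also for randomized methods \cite{Wu}. There the reduced function has curvature between $-L_{xx}$ and $\ol L$. Here it has curvature between $-\ol L$ and $L_{xx}$, which has the following effect.

\subsubsection*{Example}
For small $\eta>0$, take scalar variables and
\[
F(x,y)=\tfrac12(y-\eta)^2-xy/\eta+\delta_{[0,\eta]}(y),\qquad r_1(x)=\tfrac12x^2,
\]
where $\delta_C$ is the indicator function of $C$. At $(0,0)$ the partial derivative in $x$ vanishes and the inner gap is only $\eta^2/2$. Nevertheless $\ol F'(0)=-1$, and an inner solver must work to high accuracy to detect this. One can avoid that work by moving slightly \emph{uphill}, since $|\ol F'(-\eta^2)|=\eta^2$. The constraint $x\ge0$ forbids this move. We show that the uphill move is always available without constraints, and that with constraints an accurate inner solve can be forced again and again.

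\subsection{Contributions and outline}
We prove three results under the assumptions of \cite{vLA}.
\begin{enumerate}
\item An adaptive VP method with any step $1/\ell\le1/L_{xx}$ needs $\cO(\sqrt\kappa\,\ell\log(1+M/\ell)\Delta/\epsilon^2)$ inner iterations in total (Theorem~\ref{thm:upper}).
\item If $r_1$ is finite everywhere, a final correction reduces the leading term of this count to $\sqrt\kappa\min\{\ell,M\}\Delta/\epsilon^2$ (Theorem~\ref{thm:ascent}).
\item No randomized first-order method improves either bound by more than an absolute constant factor as $\epsilon\to0$ (Theorem~\ref{thm:lower}).
\end{enumerate}
Section~\ref{sec:theory} states the results, Section~\ref{sec:cases} evaluates them in two regimes, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Optimal Inexact VP}\label{sec:theory}
Norms are Euclidean, and $\cO,\Omega,\Theta$ hide absolute constants only. We assume the following throughout, with all constants positive.
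\begin{description}
\item[A1] $f$ is differentiable and, for all $x,x',y,y'$,
\begin{align*}
\|\nabla_xf(x,y)-\nabla_xf(x',y')\|&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_yf(x,y)-\nabla_yf(x',y')\|&\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\|.
\end{align*}
\item[A2] $F(x,\cdot)$ is $\mu$-strongly convex for every $x$.
\item[A3] The starting point satisfies $\Phi(x_0,y_0)-\inf\Phi\le\Delta<\infty$.
\end{description}
We take $\kappa\ge1$, enlarging $L_{yy}$ if necessary. The function $f(x,\cdot)$ itself need not be convex. Two mixed constants appear in \cite{vLA}. Both can be replaced by the smaller one, because each bounds the same quotient $|f(x,y)-f(x',y)-f(x,y')+f(x',y')|/(\|x-x'\|\|y-y'\|)$.

An \emph{outer call} evaluates $\nabla_xf$ and an \emph{inner call} evaluates $\nabla_yf$. The regularizers and the constants in A1--A2 are known to the algorithm. Our methods use at most one proximal map per call.

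\subsection{Derivative formulas and stationarity}
We rely on the following result.

\begin{proposition}[{\cite[Lemma 2.1, Thm.~2.2, Cor.~2.3]{vLA}}]\label{prop:danskin}
Under A1--A2, $\ol y$ is $(L_{xy}/\mu)$-Lipschitz, $\nabla\ol f(x)=\nabla_xf(x,\ol y(x))$, and $\nabla\ol f$ is $\ol L$-Lipschitz.
\end{proposition}

For $\ell>0$, define the gradient mappings
\[
G_\ell(x,y)=\ell\bigl(x-\prox_{r_1/\ell}(x-\nabla_xf(x,y)/\ell)\bigr),\qquad G_\ell(x)=G_\ell(x,\ol y(x)).
\]
We call $x$ \emph{$(\ell,\epsilon)$-stationary} if $x\in\dom r_1$ and $\|G_\ell(x)\|\le\epsilon$. Theorem~2.5 of \cite{vLA} corresponds to $\ell=\ol L$. If $r_1=0$, then $G_\ell=\nabla\ol f$ for every $\ell$. In general, $\|G_\ell(x)\|$ is non-decreasing in $\ell$ \cite[Thm.~10.9]{Beck}. Since proximal maps are non-expansive,
\begin{equation}\label{eq:Glip}
\|G_\ell(x,y)-G_\ell(x,y')\|\le L_{xy}\|y-y'\|.
\end{equation}
Likewise, if $v\in\partial r_1(p)$, then $p=\prox_{r_1/\ell}(p+v/\ell)$, and so for every $x$
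\begin{equation}\label{eq:Gcert}
\|G_\ell(x)\|\le2\ell\|x-p\|+\|\nabla\ol f(x)+v\|.
\end{equation}

\subsection{Inexactness}
Inner problems are solved in \emph{epochs} of fixed length. Algorithm~\ref{alg:epoch} is an instance of the accelerated extragradient scheme of Monteiro and Svaiter \cite{MS}. We analyse it directly, because we need to allow a non-convex smooth part and errors in its gradient.

\begin{algorithm}[ht]
\caption{One epoch for minimizing $h+r_2$}\label{alg:epoch}
\begin{algorithmic}
\Require $y_0\in\dom r_2$, an approximation $g$ of $\nabla h$, constants $\Lambda\ge\mu$
\State $N=\lceil12\sqrt{\Lambda/\mu}\,\rceil$,\quad $\beta=1/(2\Lambda)$,\quad $u_0=y_0$
\For{$k=1,\dots,N$}
\State $w_k=\frac{k-1}{k+1}y_{k-1}+\frac2{k+1}u_{k-1}$,\quad $y_k=\prox_{\beta r_2}(w_k-\beta g(w_k))$
\State $v_k=(w_k-y_k)/\beta+g(y_k)-g(w_k)$,\quad $u_k=u_{k-1}-\frac{k\beta}2v_k$
\EndFor
\State \Return $y_N$
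\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:epoch}
Let $\nabla h$ be $\Lambda$-Lipschitz, let $H=h+r_2$ be $\mu$-strongly convex with minimizer $y_*$, and let $\|g-\nabla h\|\le\zeta$ everywhere. Put $D=\|y_0-y_*\|$ and $E=\sqrt{5N}\zeta/\mu$. Then
\[
H(y_N)-H(y_*)\le\tfrac\mu2\bigl(D^2/16+E^2\bigr),\qquad \|y_N-y_*\|\le D/4+E,
\]
and $g$ is evaluated only within distance $N(D+E)$ of $y_*$.
\end{lemma}

Let $\mathcal E_x(y)$ denote an epoch started at $y$ with $g=\nabla_yf(x,\cdot)$ and $\Lambda=L_{yy}$. It costs $\cO(\sqrt\kappa)$ inner calls. Algorithm~\ref{alg:vp} returns to the inner problem only when progress in $x$ has stalled. It judges inner accuracy by the displacement over a whole epoch, which estimates the distance to $\ol y(x)$ within a constant factor.

\begin{algorithm}[ht]
\caption{Adaptive VP}\label{alg:vp}
\begin{algorithmic}
\Require $(x,y)=(x_0,y_0)$, $\ell\ge L_{xx}$, tolerances $\sigma,\rho>0$
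\Loop \Comment{one round}
\Repeat
\State $y'\gets y$,\quad $y\gets\mathcal E_x(y')$
\Until{$\|y-y'\|\le\rho$}
\State \textbf{if} $\|G_\ell(x,y)\|\le\sigma$ \textbf{then return} $(\hat x,\hat y)=(x,y)$
\While{$\|G_\ell(x,y)\|>\sigma/2$}
\State $x\gets x-G_\ell(x,y)/\ell$
\EndWhile
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Complexity of adaptive VP]\label{thm:upper}
Let $\ell\ge L_{xx}$ and $0<\epsilon^2\le\min\{\ell,M\}\Delta$. With $\sigma=\epsilon/2$ and $\rho=\epsilon/L_{xy}$, Algorithm~\ref{alg:vp} returns an $(\ell,\epsilon)$-stationary point $\hat x$ after
\[
\cO\Bigl(\frac{\ell\Delta}{\epsilon^2}\Bigr)\ \text{outer calls}\quad\text{and}\quad
\cO\Bigl(\sqrt\kappa\,\log\Bigl(1+\frac M\ell\Bigr)\frac{\ell\Delta}{\epsilon^2}\Bigr)\ \text{inner calls}.
\]
\end{theorem}

The proof charges each warm-start distance to the decrease of $\Phi$. Warm-start distances are also amortized in the minimax literature, for example in \cite{ZhangF}.

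\begin{remark}
The gap used in \cite{vLA} is $\Delta_0=\ol F(x_0)-\inf\ol F$. One preliminary run of the repeat loop with $\rho=\epsilon/\sqrt{\mu\ell}$ makes A3 hold with $\Delta=\Delta_0+\epsilon^2/\ell$. It costs $\cO(\sqrt\kappa\log(2+\|y_0-\ol y(x_0)\|/\rho))$ inner calls; see \eqref{eq:output} and \eqref{eq:Js}.
\end{remark}

\subsection{Removing the logarithm}
When $M\gg\ell$, we can run Algorithm~\ref{alg:vp} with a coarser inner tolerance and repair its output once. With $v=G_\ell(\hat x,\hat y)-\nabla_xf(\hat x,\hat y)$, the repair approximately solves the strongly concave problem
\begin{equation}\label{eq:ascent}
\max_x\ \ol f(x)+\ip v{x-\hat x}-\ell\|x-\hat x\|^2.
\end{equation}
This is a sup-convolution, as in Lasry--Lions regularization \cite{LL}. It mirrors the final proximal \emph{descent} step that converts between notions of stationarity in minimax problems \cite{Yang,Wu}. The constraints in $r_1$ cannot be included in \eqref{eq:ascent}, so the result may lie outside $\dom r_1$.

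\begin{theorem}[VP with a final ascent step]\label{thm:ascent}
Let $\ell\ge L_{xx}$, $0<\epsilon^2\le\min\{\ell,M\}\Delta$ and $\theta=M/\ell$. There is a deterministic method that finds $x$ with $\|G_\ell(x)\|\le\epsilon$ using
\begin{align*}
&\cO\bigl(\ell\Delta/\epsilon^2+\sqrt{\kappa+\theta}\,\log^2(1+\kappa+\theta)\bigr)&&\text{outer calls, and}\\
&\cO\bigl(\sqrt\kappa\min\{\ell,M\}\Delta/\epsilon^2+\sqrt{\kappa+\theta}\,\log(2+\theta)\bigr)&&\text{inner calls.}
\end{align*}
If $r_1$ is finite everywhere, then $x$ is $(\ell,\epsilon)$-stationary.
\end{theorem}

\subsection{Lower bounds and asymptotic complexity}
For the lower bounds, an algorithm may be randomized, may query arbitrary points, and may output any point. We also let each inner call return $f$ and its full gradient.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix any constants in A1--A3 with $\kappa\ge1$, any $\ell\ge L_{xx}$, any $\epsilon>0$ with $\epsilon^2\le c\min\{\ell,M\}\Delta$, and any integer $Q\ge0$. In each case below there are regularizers $r_1,r_2$ and a finite family of $C^\infty$ functions $f$, satisfying A1--A3 with $(x_0,y_0)=0$, such that every algorithm with at most $Q$ outer calls and fewer than $B$ inner calls fails, with probability at least $3/4$ on some member, to return an $(\ell,\epsilon)$-stationary point.
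\begin{enumerate}
\item[(a)] $B=c\sqrt\kappa\,\ell\log(1+M/\ell)\Delta/\epsilon^2$, and $r_1$ is a multiple of $\|x\|^2$ with the constraint $x\ge0$.
\item[(b)] $B=c\sqrt\kappa\min\{\ell,M\}\Delta/\epsilon^2$, and $r_1$ is a multiple of $\|x\|^2$. If $\ell=L_{xx}$, one can take $r_1=0$.
\end{enumerate}
In both cases, $r_2$ is a multiple of $\|y\|^2$ with box constraints.
\end{theorem}

As in \cite{Li,Zhang}, consecutive outer variables in our instance communicate through a tridiagonal chain of inner variables. Those chains have length of order $\sqrt\kappa$. A longer chain attenuates the signal exponentially, which is used in \cite{Wu} to obtain an additive logarithmic cost of initialization. We amplify the attenuated signal at the end of \emph{every} chain, as in the example of the introduction. A bound on $y$ keeps the gap under control, and the constraint on $x$ removes the nearby stationary points. The logarithm then multiplies the leading term. To cover randomized methods, we follow the idea of \cite{WS,CDHS} of hiding a chain behind flat regions in high dimension.

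Define the \emph{inner} (respectively \emph{total}) \emph{complexity} as the least number of inner calls (respectively all calls) that gives success probability $2/3$ on every problem satisfying A1--A3. All budgets, including that for outer calls, must be independent of the dimension.

\begin{corollary}\label{cor:main}
Let $L_{xx}\le\ell\le\ol L$, $\epsilon^2\le c\min\{\ell,M\}\Delta$ and $\theta=M/\ell$. The inner and total complexities of finding an $(\ell,\epsilon)$-stationary point are
\[
\Theta\Bigl(\sqrt\kappa\,\Gamma\,\frac\Delta{\epsilon^2}\Bigr)\quad\text{and}\quad
\Theta\Bigl((L_{xx}+\sqrt\kappa\,\Gamma)\frac\Delta{\epsilon^2}\Bigr),\qquad \Gamma=\ell\log\Bigl(1+\frac M\ell\Bigr).
\]
On the subclass with $r_1$ finite everywhere, they are given by $\Gamma=\min\{\ell,M\}$, provided also $\Gamma\Delta/\epsilon^2\ge\sqrt{1+\theta/\kappa}\,\log^2(1+\kappa+\theta)$. For the criterion $\dist(0,\nabla\ol f(x)+\partial r_1(x))\le\epsilon$, with $\epsilon^2\le cM\Delta$, they are given by $\Gamma=M$.
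\end{corollary}

\section{Case studies}\label{sec:cases}
\subsection{Equal Lipschitz constants}
Let $L_{xx}=L_{xy}=L_{yy}=L$, so that $M=\kappa L$. For small $\epsilon$, Corollary~\ref{cor:main} gives the following total complexities, in units of $L\Delta/\epsilon^2$.
\begin{center}
\begin{tabular}{l|l|l}
outer regularizer & criterion & complexity\\ \hline
$r_1=0$ & $\|\nabla\ol f\|\le\epsilon$ & $\Theta(\sqrt\kappa)$\\
finite everywhere & $\|G_L\|\le\epsilon$ & $\Theta(\sqrt\kappa)$\\
general & $\|G_L\|\le\epsilon$, feasible & $\Theta(\sqrt\kappa\log(1+\kappa))$\\
general & $\|G_{\ol L}\|\le\epsilon$, feasible & $\Theta(\kappa^{3/2})$
\end{tabular}
\end{center}
In these units, the bound of \cite{vLA} is $\kappa$ outer iterations, each containing an inner solve. The scheme of \cite{ADvL} gives $\kappa^{3/2}\log(1/\epsilon)$ calls. For $r_1=0$, our total cost is thus smaller than the earlier bound on outer iterations alone. For general $r_1$, the last row shows that the stronger criterion $\ell=\ol L$ is inherently more expensive.

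\subsection{Weak coupling}
If $M\le L_{xx}$, all cases of Corollary~\ref{cor:main} agree. The inner complexity is then
\[
\Theta\bigl(L_{xy}^2L_{yy}^{1/2}\mu^{-3/2}\Delta/\epsilon^2\bigr),
\]
which does not depend on $L_{xx}$. When $\sqrt\kappa M\ll L_{xx}$, this is much smaller than the worst-case number of outer steps. A method that updates $y$ after every step in $x$ therefore cannot attain it.

\section{Conclusions}\label{sec:concl}
Under the assumptions of \cite{vLA}, a suitably scheduled VP method is optimal among first-order methods, and constraints on the outer variable cost exactly one logarithm of the coupling strength. These are worst-case statements. The hard instances have very large dimension, and we have not tried to optimize the constant $c$. For finite $r_1$, we have not determined whether the additive terms in Theorem~\ref{thm:ascent} are needed at moderate accuracy.

\appendix
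\section{Proof of Lemma~\ref{lem:epoch}}
Put $a_k=k\beta/2$ and $A_k=\beta k(k+1)/4$. Then $A_k=A_{k-1}+a_k$, $a_k^2\le\beta A_k$ and $A_kw_k=A_{k-1}y_{k-1}+a_ku_{k-1}$.

The vector $(w_k-y_k)/\beta-g(w_k)+\nabla h(y_k)$ lies in $\nabla h(y_k)+\partial r_2(y_k)=\partial H(y_k)$, and is within $\zeta$ of $v_k$. Strong convexity and Young's inequality give
\begin{equation}\label{eq:sub}
H(y_k)-H(z)\le\ip{v_k}{y_k-z}+\zeta^2/(2\mu)\qquad\text{for all }z.
\end{equation}
Also $\|\beta v_k-(w_k-y_k)\|\le\frac12\|w_k-y_k\|+2\beta\zeta$, so its square is at most $\frac12\|w_k-y_k\|^2+8\beta^2\zeta^2$. Expanding the square and using $4\beta\le2/\mu$,
\begin{equation}\label{eq:hpe}
\ip{v_k}{w_k-y_k}\ge\tfrac\beta2\|v_k\|^2-2\zeta^2/\mu .
\end{equation}
Let $V_k=A_k(H(y_k)-H(y_*))+\frac12\|u_k-y_*\|^2$. Apply \eqref{eq:sub} at $z=y_{k-1}$ with weight $A_{k-1}$, and at $z=y_*$ with weight $a_k$. With the update of $u_k$ and \eqref{eq:hpe}, this gives
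\[
V_k-V_{k-1}\le A_k\ip{v_k}{y_k-w_k}+\frac{a_k^2}2\|v_k\|^2+\frac{A_k\zeta^2}{2\mu}\le\frac{5A_k\zeta^2}{2\mu}.
\]
Hence $V_k\le\frac12D^2+\frac\mu2A_kE^2$ for $k\le N$. Since $\mu A_N\ge\mu N^2/(8\Lambda)\ge18$, the first claim follows. Strong convexity gives the second.

For $1\le k\le N$ we have $N^{-2}\le\mu/(4\Lambda)\le\mu A_k\le N^2$. Therefore both
\[
\|u_k-y_*\|^2\le D^2+\mu A_kE^2\quad\text{and}\quad\|y_k-y_*\|^2\le D^2/(\mu A_k)+E^2
\]
are at most $N^2(D+E)^2$. The same bound holds for $u_0=y_0$, and so for the convex combinations $w_k$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
We first analyse Algorithm~\ref{alg:vp} with arbitrary tolerances.

\begin{lemma}\label{lem:count}
Let $S\ge2+\min\{8\ell,14M\}\Delta/\sigma^2$. Algorithm~\ref{alg:vp} stops after at most $S+8\ell\Delta/\sigma^2$ outer calls and at most
\[
2S+S\log\Bigl(1+\frac{4\Delta}{\mu\rho^2S}\Bigr)
\]
epochs. Its output satisfies $\hat x\in\dom r_1$ and
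\begin{equation}\label{eq:output}
\|G_\ell(\hat x,\hat y)\|\le\sigma,\qquad\|\hat y-\ol y(\hat x)\|\le\rho/3,\qquad F(\hat x,\hat y)-\ol f(\hat x)\le\mu\rho^2/18.
\end{equation}
\end{lemma}

\begin{proof}
Consider an epoch that starts at distance $D$ from $\ol y(x)$. By Lemma~\ref{lem:epoch} with $\zeta=0$, it ends within $D/4$ of $\ol y(x)$, with inner gap at most $\mu D^2/32$. Its displacement thus lies in $[\frac34D,\frac54D]$. Its initial gap is at least $\mu D^2/2$, so it decreases $\Phi$ by at least $\frac{15}{32}\mu D^2$. In particular each repeat loop ends, and its last epoch has $D\le4\rho/3$. This proves \eqref{eq:output}.

Since $\ell\ge L_{xx}$, a step in $x$ decreases $\Phi$ by at least $\|G_\ell(x,y)\|^2/(2\ell)>\sigma^2/(8\ell)$ \cite[Lemma 10.4]{Beck}. So $\Phi$ never increases, all iterates are feasible, and there are at most $8\ell\Delta/\sigma^2$ steps in $x$. If $D_j$ is the value of $\|y-\ol y(x)\|$ at the start of round $j$, then also
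\begin{equation}\label{eq:sumD}
\sum_jD_j^2\le\frac{32\Delta}{15\mu}.
\end{equation}

Every round but the last contains a step in $x$. A round that is neither first nor last starts with $\|G_\ell(x,y)\|\le\sigma/2$, and has $\|G_\ell(x,y)\|>\sigma$ after its repeat loop. That loop moves $y$ by at most $\frac54D_j$, so \eqref{eq:Glip} gives $D_j\ge2\sigma/(5L_{xy})$. By \eqref{eq:sumD}, there are at most $14M\Delta/\sigma^2$ such rounds. Hence there are at most $S$ rounds. Outer calls are needed once per round and once per step in $x$.

Suppose round $j$ has $J_j$ epochs. If $J_j\ge2$, its last epoch but one moves $y$ by more than $\rho$, so $\rho<\frac54\,4^{-(J_j-2)}D_j$. In all cases,
\begin{equation}\label{eq:Js}
J_j\le2+\log\Bigl(1+\frac{25D_j^2}{16\rho^2}\Bigr).
\end{equation}
Sum over $j$, and use Jensen's inequality, \eqref{eq:sumD}, and the fact that $t\mapsto t\log(1+a/t)$ is increasing for $a>0$.
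\end{proof}

Now let $\sigma=\epsilon/2$ and $\rho=\epsilon/L_{xy}$. By \eqref{eq:Glip} and \eqref{eq:output}, $\|G_\ell(\hat x)\|\le\epsilon/2+\epsilon/3$. We may take $S=58\min\{\ell,M\}\Delta/\epsilon^2$, which gives the outer count. Moreover $4\Delta/(\mu\rho^2)=4M\Delta/\epsilon^2$. By the same monotonicity, the number of epochs is at most
\[
2S+58\,\frac{\ell\Delta}{\epsilon^2}\log\Bigl(1+\frac M\ell\Bigr).
\]
The theorem follows, because $\min\{\ell,M\}\log2\le\ell\log(1+M/\ell)$. \qed

\section{Proof of Theorem~\ref{thm:ascent}}
If $\theta\le1$, use Theorem~\ref{thm:upper} and $\ell\log(1+\theta)\le M$. Assume $\theta>1$. Run Algorithm~\ref{alg:vp} with
\[
\sigma=\epsilon/16,\qquad\rho=\sigma/\sqrt{\mu\ell}.
\]
By Lemma~\ref{lem:count} and $\log(1+t)\le t$, this takes $\cO(\ell\Delta/\epsilon^2)$ outer calls and epochs. We will use the identities
\begin{equation}\label{eq:units}
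\mu\rho^2=\sigma^2/\ell,\qquad L_{xy}\rho=\sqrt\theta\,\sigma,\qquad L_{xy}\sigma/\ell=\sqrt\theta\,\mu\rho.
\end{equation}

\paragraph{A nearby almost stationary point.}
Put $p=\hat x-G_\ell(\hat x,\hat y)/\ell$ and $v=G_\ell(\hat x,\hat y)-\nabla_xf(\hat x,\hat y)$. Then $v\in\partial r_1(p)$ and $\|p-\hat x\|\le\sigma/\ell$. The function
\[
\phi(x,y)=f(x,y)+\ip v{x-\hat x}-\ell\|x-\hat x\|^2
\]
is $\ell$-strongly concave in $x$. Let $\xi(y)$ be its maximizer and $h(y)$ its maximum. Apply Proposition~\ref{prop:danskin} to $-\phi$ with the two blocks exchanged. It shows that $\xi$ is $(L_{xy}/\ell)$-Lipschitz, and that $\nabla h(y)=\nabla_yf(\xi(y),y)$ is Lipschitz with constant
\[
\Lambda=L_{yy}+L_{xy}^2/\ell=\mu(\kappa+\theta).
\]
The function $H=h+r_2$ is a supremum of $\mu$-strongly convex functions, so it is $\mu$-strongly convex. Let $y_*$ minimize it and put $x_*=\xi(y_*)$. Then $0\in\nabla_yf(x_*,y_*)+\partial r_2(y_*)$, so $y_*=\ol y(x_*)$. The condition $\nabla_x\phi(x_*,y_*)=0$ becomes
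\begin{equation}\label{eq:xstar}
\nabla\ol f(x_*)+v=2\ell(x_*-\hat x).
\end{equation}
Since $\nabla_x\phi(\hat x,\hat y)=G_\ell(\hat x,\hat y)$, strong concavity and \eqref{eq:output} give
\begin{align*}
H(\hat y)&\le F(\hat x,\hat y)+\sigma^2/(2\ell)\le\ol f(\hat x)+\sigma^2/\ell,\\
H(y_*)&\ge F(\hat x,y_*)+\tfrac\ell2\|x_*-\hat x\|^2\ge\ol f(\hat x)+\tfrac\ell2\|x_*-\hat x\|^2.
\end{align*}
Combining these with $H(\hat y)\ge H(y_*)+\frac\mu2\|\hat y-y_*\|^2$, we get
\begin{equation}\label{eq:near}
\|x_*-\hat x\|\le2\sigma/\ell,\qquad\|\hat y-y_*\|\le2\rho.
\end{equation}
It now suffices to find $x$ with
\begin{equation}\label{eq:target}
\|x-x_*\|\le\frac{2\sigma}{\ell(1+\theta)}.
\end{equation}
Indeed, such a point has $\ell\|x-p\|\le5\sigma$. It also has $\|\nabla\ol f(x)+v\|\le6\sigma$, by \eqref{eq:xstar}, \eqref{eq:near} and $\ol L\le\ell(1+\theta)$. Then \eqref{eq:Gcert} gives $\|G_\ell(x)\|\le16\sigma=\epsilon$.

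\paragraph{Computing it.}
Set
\[
N=\lceil12\sqrt{\kappa+\theta}\,\rceil,\quad\gamma=(1+\theta)^{-3/2},\quad J_x=\lceil\log_2(24N^{3/2}\theta/\gamma)\rceil,\quad J_y=\lceil\log_4(4/\gamma)\rceil.
\]
The map $x\mapsto\hat x+(\nabla_xf(x,w)+v)/(2\ell)$ is a $\frac12$-contraction with fixed point $\xi(w)$. Let $\tilde\xi(w)$ be the result of applying it $J_x$ times to $\hat x$. Starting from $\hat y$, run $J_y$ epochs with constant $\Lambda$ and $g(w)=\nabla_yf(\tilde\xi(w),w)$. Call the result $y$, and return $x=\tilde\xi(y)$. This takes $2NJ_y$ inner calls and $(2NJ_y+1)J_x$ outer calls, which are the additive terms in the theorem.

Let $\mathcal B$ be the closed ball of radius $3N\rho$ about $y_*$. For $w\in\mathcal B$, \eqref{eq:units} and \eqref{eq:near} give $\|\xi(w)-\hat x\|\le4N\sqrt\theta\,\sigma/\ell$. Hence
\begin{equation}\label{eq:xierr}
\|\tilde\xi(w)-\xi(w)\|\le\frac{\gamma\sigma}{6\ell\sqrt{N\theta}},\qquad\|g(w)-\nabla h(w)\|\le\zeta:=\frac{\gamma\mu\rho}{6\sqrt N}.
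\end{equation}
For the analysis, replace $g$ by $\nabla h$ outside $\mathcal B$. Lemma~\ref{lem:epoch} then applies with $E\le\frac38\gamma\rho$. By induction, every epoch starts within $2\rho$ of $y_*$ and evaluates $g$ only in $\mathcal B$. So the replacement does not change the run, and
\[
\|y-y_*\|\le4^{-J_y}\,2\rho+\tfrac43E\le\gamma\rho .
\]
Thus $\|\xi(y)-x_*\|\le\gamma\sqrt\theta\,\sigma/\ell\le\sigma/(\ell(1+\theta))$. Together with \eqref{eq:xierr}, this proves \eqref{eq:target}. \qed

\section{Proof of Theorem~\ref{thm:lower}}
We build a normalized instance and rescale it at the end. Fix $\kappa\ge1$, $\vartheta\ge2^{16}$, $\nu>0$ and an integer $T\ge1$. The instance will satisfy A1--A3 with
\begin{equation}\label{eq:normal}
(L_{xx},\,L_{xy},\,L_{yy},\,\mu,\,\Delta)=\bigl(\nu,\ \sqrt{\vartheta/2},\ \kappa/2,\ 1/2,\ 3T\bigr).
\end{equation}
In case (a), let $\cX$ be the non-negative orthant and $\epsilon_0=1/8$. In case (b), let $\cX$ be the whole space and $\epsilon_0=1/\vartheta$.

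\subsection{A quadratic chain}
Put $m=\sqrt\kappa/20$ and $q=m/(m+1)$. Let $n$ be the largest integer with $q^{-2n}\le\vartheta/128$, and put $\eta=q^n/4$. As $q^{-2}\le441$, we have $n\ge1$. Maximality and $\log(1/q)\le1/m$ give $2n\ge n+1>\frac m2\log(\vartheta/128)$. Consequently
\begin{equation}\label{eq:params}
n\ge\frac{\sqrt\kappa\log\vartheta}{160},\qquad\frac8\vartheta\le\eta^2\le\frac1{16},\qquad4m(m+1)\le\frac\kappa4.
\end{equation}
Let $\alpha_0=\alpha_n=1$, and $\alpha_j=\sqrt{m+1}$ for $0<j<n$. Define a symmetric matrix $K$ on vectors $t=(t_0,\dots,t_n)$ by
\[
\ip t{Kt}=m\sum_{j=1}^n(\alpha_jt_j-\alpha_{j-1}t_{j-1})^2,
\]
and let $C=[0,1]^n\times[0,\eta]$. The outer variables are $s\in\R^T$ and the inner variables are $t^1,\dots,t^T\in\R^{n+1}$. With $s_0:=1$, set
\begin{gather*}
f^0(s,t)=\sum_{i=1}^T\Bigl(\tfrac12\ip{t^i}{Kt^i}-s_{i-1}t^i_0-\eta^{-1}s_it^i_n\Bigr),\\
r_1(s)=\tfrac12\|s\|^2+\delta_\cX(s),\qquad r_2(t)=\tfrac12\|t\|^2+\sum_{i=1}^T\delta_C(t^i).
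\end{gather*}
Let $G^0$ be the reduced gradient mapping of this problem with $\ell=1$.

\begin{lemma}\label{lem:chain}
If $s\in\cX$ and $s_T<1/2$, then $\|G^0(s)\|\ge1/4$ in case (a), and $\|G^0(s)\|\ge\eta^2/2$ in case (b).
\end{lemma}

\begin{proof}
Put $A=I+K$. The inner solution $\ol t^i$ minimizes $\frac12\ip t{At}-\ip{b^i}t$ over $C$, where $b^i=s_{i-1}e_0+\eta^{-1}s_ie_n$. With $\ol t^{T+1}:=0$, Proposition~\ref{prop:danskin} gives
\[
-\partial_i\ol{f^0}(s)=\eta^{-1}\ol t^i_n+\ol t^{i+1}_0\ge0.
\]
The point $\prox_{r_1}(u)$ is the projection of $u/2$ onto $\cX$. So in both cases $2G^0(s)=s+\nabla\ol{f^0}(s)$, and
\begin{equation}\label{eq:Gi}
-2G^0_i(s)\ge\eta^{-1}\ol t^i_n-s_i .
\end{equation}
Let $i$ be the first index with $s_i<1/2$, so that $s_{i-1}\ge1/2$.

Suppose first that $s_i\ge0$. Define $w\in C$ by $w_j=q^j/(4\alpha_j)$. The identities $m(1-q)=q$ and $m(1-q)^2/q=1/(m+1)$ give $Aw=\frac{1+q}4e_0$, so $Aw\le b^i$ componentwise. Write $w-\ol t^i=u^+-u^-$ in terms of its positive and negative parts. Since $\ol t^i+u^+\in C$, optimality gives $\ip{A\ol t^i-b^i}{u^+}\ge0$. Hence $\ip{A(u^+-u^-)}{u^+}\le0$. The off-diagonal entries of $A$ are non-positive, so $\ip{Au^-}{u^+}\le0$. Thus $\ip{Au^+}{u^+}\le0$ and $u^+=0$. It follows that $\ol t^i_n=w_n=\eta$, and \eqref{eq:Gi} gives $|G^0_i(s)|\ge1/4$.

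Now suppose $s_i<0$, which occurs only in case (b). Since $A\succeq I$, the minimizer is $1$-Lipschitz in $b^i$. Comparison with $s_i=0$ gives $\ol t^i_n\ge\max\{0,\eta-|s_i|/\eta\}$. By \eqref{eq:Gi},
\[
-2G_i^0(s)\ge|s_i|+\max\{0,1-|s_i|/\eta^2\}\ge\eta^2.\qedhere
\]
\end{proof}

\subsection{Hiding the chain}
We need to switch off each product of neighbouring variables near zero and near infinity, while almost preserving all block constants. The classical logarithmic cutoff does this.

\begin{lemma}\label{lem:cutoff}
For $\tau\in(0,1)$ and $R\ge1$ there are $\delta\in(0,1/2)$ and $R'>R$ such that the following holds for all $d$ and all $j,k\in\{1,\dots,d\}$. Write $W=(U,V)\in\R^d\times\R^d$ and $b^0(W)=U_jV_k$. There is a $C^\infty$ function $\chi$ with values in $[0,1]$ such that $b=\chi b^0$ satisfies:
\begin{enumerate}
\item[(i)] $\|\nabla^2b-\chi\nabla^2b^0\|\le\tau$ everywhere;
\item[(ii)] $\|\nabla b-\nabla b^0\|\le\tau$ if $\|W\|\le R$;
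\item[(iii)] $\|\nabla_Ub\|\le2|V_k|$ and $\|\nabla_Vb\|\le2|U_j|$ everywhere;
\item[(iv)] $b=0$ and $\nabla b=0$ if $\max\{|U_j|,|V_k|\}\le\delta$ or $\|W\|\ge R'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a $C^\infty$ function $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. With $\varrho=(U_j^2+V_k^2)^{1/2}$ and $0<\gamma\le1$, put
\[
\chi(W)=\psi\bigl(\gamma\log(2\varrho/\tau)\bigr)\,\psi\bigl(\gamma\log(R/\|W\|)\bigr),
\]
extended by zero to $\varrho=0$. Since $\varrho\le\|W\|$, we have $\|\nabla\chi\|\le C_\psi\gamma/\varrho$ and $\|\nabla^2\chi\|\le C_\psi\gamma/\varrho^2$, where $C_\psi\ge1$ depends only on $\psi$. Take $\gamma=\tau/(3C_\psi)$.

Now $|b^0|\le\varrho^2/2$ and $\|\nabla b^0\|=\varrho$, so the product rule gives (i). It also gives (iii), as $|U_j|,|V_k|\le\varrho$. In (ii), the difference vanishes if $\varrho\ge\tau/2$, and otherwise has norm at most $2\varrho\le\tau$. Finally, (iv) holds with $\delta=\tau e^{-1/\gamma}/4$ and $R'=Re^{1/\gamma}$.
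\end{proof}

List the scalar variables in the order $t^1_0,\dots,t^1_n,s_1,t^2_0,\dots,s_T$, and call them $z_1,\dots,z_P$, where $P=T(n+2)$. Then
\[
f^0=-z_1+\tfrac12\sum_{a=1}^P\omega_az_a^2-\sum_{a=1}^{P-1}c_az_az_{a+1},
\]
with $c_a>0$ and $0\le\omega_a\le2m(m+1)$, and with $\omega_a=0$ for outer variables.

Replace each $z_a$ by a block $Z_a\in\R^d$. The blocks coming from $s$ form $x$, and the others form $y$. Every coordinate of $Z_a$ receives the same regularizer and bounds as $z_a$. This defines $r_1(x)$ and $r_2(y)$. For $\pi\in\{1,\dots,d\}^P$, now let $z_a$ denote coordinate $\pi_a$ of $Z_a$, and set
\begin{equation}\label{eq:fpi}
f_\pi(x,y)=-z_1+\tfrac12\sum_{a=1}^P\omega_a\|Z_a\|^2-\sum_{a=1}^{P-1}c_a\,b_a(Z_a,Z_{a+1}).
\end{equation}
Here $b_a=\chi_az_az_{a+1}$ comes from Lemma~\ref{lem:cutoff}, with $(j,k)=(\pi_a,\pi_{a+1})$ and
\[
R=6\sqrt P,\qquad\tau=\tau_0\Big/\sum_ac_a,\qquad\tau_0=\min\{\nu,\eta^3/20\}.
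\]
The regularizers do not depend on $\pi$. The numbers $\delta$ and $R'$ depend on neither $\pi$ nor $d$.

\begin{lemma}\label{lem:valid}
The problem $(f_\pi,r_1,r_2)$, started at zero, satisfies A1--A3 with the constants \eqref{eq:normal}. Each of its $(1,\epsilon_0)$-stationary points has $\|x\|\le R$ and $z_P\ge1/2$.
\end{lemma}

\begin{proof}
\emph{A1 and A2.} By Lemma~\ref{lem:cutoff}(i), $\nabla^2f_\pi$ is within $\tau_0\le1/4$ of the matrix $\mathcal H$ obtained by treating the $\chi_a$ as constants. The $xx$ block of $\mathcal H$ is zero. The rows of its $xy$ block have disjoint supports and norms at most $\sqrt{1+\eta^{-2}}$. For $\chi\in[0,1]$,
\[
0\le u^2+v^2-2\chi uv\le2(u^2+v^2).
\]
Applying this to each term of $K$ shows that $0\preceq\mathcal H_{yy}\preceq4m(m+1)I$ on the coordinates selected by $\pi$. On the other coordinates, $\mathcal H_{yy}$ is diagonal with entries $\omega_a$. By \eqref{eq:params},
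\[
\|\nabla^2_{xx}f_\pi\|\le\nu,\qquad\|\nabla^2_{xy}f_\pi\|\le2/\eta\le\sqrt{\vartheta/2},\qquad-\tfrac14I\preceq\nabla^2_{yy}f_\pi\preceq\tfrac\kappa2I.
\]
As $r_2$ is $1$-strongly convex, A1 and A2 follow.

\emph{A3.} We have $\Phi(0,0)=0$. For feasible $y$, the terms of \eqref{eq:fpi} that involve only $y$ sum to $-z_1+\frac12\ip y{\mathcal H_{yy}y}\ge-1$. The terms involving $s_i$ sum to at least $-2|s_i|$, and $\frac12s_i^2-2|s_i|\ge-2$. So $\Phi\ge-1-2T\ge-3T$.

\emph{Stationary points.} By Lemma~\ref{lem:cutoff}(iii), $\|\nabla_xf_\pi(x,y)\|\le4\sqrt T$ for feasible $y$. Since $\|\prox_{r_1}(u)\|\le\|u\|/2$, we get $\|G_1(x)\|\ge\|x\|/2-2\sqrt T$. Thus a $(1,\epsilon_0)$-stationary point $x$ has $\|x\|\le5\sqrt T$.

Let $f^0_\pi$ be \eqref{eq:fpi} with every $\chi_a$ replaced by $1$, and let $y^0$ be its inner solution at $x$. The selected coordinates of $y^0$ are $\ol t(s)$ and the others vanish, so $\|(x,y^0)\|\le R$. By Lemma~\ref{lem:cutoff}(ii), $\|\nabla(f_\pi-f^0_\pi)(x,y^0)\|\le\tau_0$. The $y$ part of this vector is a subgradient of $f_\pi(x,\cdot)+r_2$ at $y^0$, so $\|\ol y(x)-y^0\|\le2\tau_0$. Hence
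\[
\|\nabla\ol{f_\pi}(x)-\nabla\ol{f^0_\pi}(x)\|\le(1+4/\eta)\tau_0\le\eta^2/4.
\]
The map $\prox_{r_1}$ is separable and $\frac12$-Lipschitz, so $\|G^0(s)\|\le\epsilon_0+\eta^2/8$. This is less than $1/4$ in case (a). By \eqref{eq:params}, it is at most $\eta^2/4$ in case (b). Lemma~\ref{lem:chain} gives $z_P=s_T\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $d\ge4(Q+Tn)P(R'/\delta)^2$ and let $\pi$ be uniformly random. An algorithm with at most $Q$ outer calls and fewer than $Tn$ inner calls returns a $(1,\epsilon_0)$-stationary point with probability at most $1/4$.
\end{lemma}

\begin{proof}
By conditioning on its random seed, we may assume that the algorithm is deterministic. We stop it, with output zero, if it attempts to exceed a budget. Regard its output $x$ as a last point $(x,0)$, so that a run has at most $Q+Tn$ points.

Call an index $j$ \emph{exposed} in a block $Z_a$ if $\|Z_a\|<R'$ and $|(Z_a)_j|>\delta$. At most $(R'/\delta)^2$ indices are exposed in any block. If $\pi_a$ and $\pi_{a+1}$ are both unexposed in their blocks, then $b_a$ and $\nabla b_a$ vanish, by Lemma~\ref{lem:cutoff}(iv).

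Let $f^{[a]}$ be \eqref{eq:fpi} with the terms $b_a,b_{a+1},\dots$ deleted. It depends only on $\pi_1,\dots,\pi_a$. Let $1=a_1<\dots<a_{Tn}=P-2$ be the indices $a$ for which $Z_a$ and $Z_{a+1}$ both belong to $y$. Consider a simulated run with the following answers. After $k$ inner calls, an outer call is answered using $f^{[a_{k+1}]}$, and an inner call is answered using $f^{[a_{k+1}+1]}$. Call a point of this run \emph{bad} if it is chosen after exactly $k$ inner calls and exposes some $\pi_a$ with $a>a_{k+1}$.

Fix $i$ and $k$. Since $a_k+1\le a_{k+1}$ for $k\ge1$, all answers given before inner call $k+1$ depend only on $\pi_1,\dots,\pi_{a_{k+1}}$. These entries therefore determine whether the $i$th point is chosen after exactly $k$ inner calls and, if so, the point itself. Conditionally on them, the other entries of $\pi$ are uniform. Summing over the disjoint possibilities for $k$, the $i$th point is bad with probability at most $P(R'/\delta)^2/d$. So with probability at least $3/4$, no point is bad.

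On this event, all $b_a$ with $a>a_{k+1}$ vanish to first order at each query made after $k$ inner calls. Also, $b_{a_{k+1}}$ does not depend on $x$. Every simulated answer thus equals the true one, and the true run coincides with the simulated run. Its output does not expose $\pi_P$. By Lemma~\ref{lem:valid}, it is not $(1,\epsilon_0)$-stationary.
\end{proof}

\subsection{Rescaling}
Return to the constants given in the theorem, and take $c=2^{-58}$. Put
\[
\ell'=2^{-16}\min\{\ell,M\},\qquad\nu=L_{xx}/\ell',\qquad
\vartheta=\begin{cases}M/\ell'&\text{in case (a)},\\2^{16}&\text{in case (b)}.\end{cases}
\]
Then $\vartheta\ge2^{16}$, $\ell'\vartheta\le M$ and $\epsilon_0\ge2^{-16}$. Let $\lambda=\epsilon/(\epsilon_0\sqrt{\ell'})$ and $T=\lfloor\Delta/(3\lambda^2)\rfloor$. The hypothesis on $\epsilon$ gives $\Delta/\lambda^2\ge3$, so $T\ge\max\{1,\Delta/(6\lambda^2)\}$. Use the functions
\[
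\lambda^2f_\pi\bigl(\sqrt{\ell'}\,x/\lambda,\sqrt{2\mu}\,y/\lambda\bigr),\qquad
\lambda^2r_1\bigl(\sqrt{\ell'}\,x/\lambda\bigr),\qquad\lambda^2r_2\bigl(\sqrt{2\mu}\,y/\lambda\bigr).
\]
The constants \eqref{eq:normal} become $(L_{xx},\sqrt{\mu\ell'\vartheta},L_{yy},\mu,3T\lambda^2)$, so A1--A3 hold with the prescribed values. The gradient mapping $\widetilde G$ of the scaled problem satisfies
\[
\|\widetilde G_\ell(x)\|\ge\|\widetilde G_{\ell'}(x)\|=\frac\epsilon{\epsilon_0}\bigl\|G_1\bigl(\sqrt{\ell'}\,x/\lambda\bigr)\bigr\|.
\]
By Lemma~\ref{lem:hide}, an algorithm with fewer than $Tn$ inner calls fails with probability at least $3/4$ for some $\pi$. By \eqref{eq:params},
\[
Tn\ge c\sqrt\kappa\,\min\{\ell,M\}\,(\log\vartheta)\,\Delta/\epsilon^2.
\]
This proves the bound in case (b). In case (a), $\vartheta=2^{16}\max\{1,M/\ell\}$, and therefore $\min\{\ell,M\}\log\vartheta\ge\ell\log(1+M/\ell)$.

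Finally, let $\ell=L_{xx}$ in case (b), and move the scaled regularizer $\frac{\ell'}2\|x\|^2$ into $f$. The $xx$ constant is then at most $(1+\tau_0)\ell'\le L_{xx}$. The oracle reveals nothing new, and the reduced gradient equals $2\widetilde G_{\ell'}$. So the bound also holds with $r_1=0$. \qed

\section{Proof of Corollary~\ref{cor:main}}
The first two inner complexities follow from Theorems~\ref{thm:upper}, \ref{thm:ascent} and~\ref{thm:lower}. The extra condition on $\Gamma\Delta/\epsilon^2$ absorbs the additive terms of Theorem~\ref{thm:ascent}. For the total upper bounds, note that $\ell\le\ol L$ implies $\ell\le L_{xx}+\min\{\ell,M\}$.

For the remaining part of the total lower bounds we use \cite[Thm.~2]{CDHS}: a randomized algorithm needs $\Omega(L\Delta/\epsilon^2)$ queries to find $\|\nabla g(x)\|\le\epsilon$ with probability at least $1/2$, over functions $g$ of arbitrary dimension with $L$-Lipschitz gradient and $g(0)-\inf g\le\Delta$. Apply this with $L=L_{xx}$, $f=g(x)+\frac\mu2\|y\|^2$ and $r_1=r_2=0$.

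For the last criterion take $\ell=\ol L$, so that $M\log2\le\ell\log(1+M/\ell)\le M$. By \eqref{eq:Gcert} with $p=x$, the criterion implies $(\ell,\epsilon)$-stationarity, which gives the lower bounds. Conversely, let $(\hat x,\hat y)$ be the output in Theorem~\ref{thm:upper}. Put $p=\hat x-G_\ell(\hat x,\hat y)/\ell$ and $v=G_\ell(\hat x,\hat y)-\nabla_xf(\hat x,\hat y)\in\partial r_1(p)$. By \eqref{eq:output},
\[
\|\nabla\ol f(p)+v\|\le\sigma+\ol L\|p-\hat x\|+L_{xy}\rho/3\le2\epsilon.
\]
Running the method with $\epsilon/2$ gives the upper bounds. \qed

\begin{thebibliography}{99}\small
\bibitem{ADvL} A.~Y. Aravkin, D.~Drusvyatskiy and T.~van Leeuwen. Efficient quadratic penalization through the partial minimization technique. \emph{IEEE Trans. Automat. Control}, 63, 2018. arXiv:1606.02395.
\bibitem{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{BST} J.~Bolte, S.~Sabach and M.~Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.}, 146:459--494, 2014.
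\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem{EJ} M.~I. Espa\~nol and G.~Jeronimo. Convergence analysis of a variable projection method for regularized separable nonlinear inverse problems. arXiv:2402.08568, 2024.
\bibitem{GKM} A.~Gasnikov, D.~Kovalev and G.~Malinovsky. An optimal algorithm for strongly convex min-min optimization. arXiv:2212.14439.
\bibitem{GP} G.~H. Golub and V.~Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.}, 10:413--432, 1973.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.
\bibitem{vLA} T.~van Leeuwen and A.~Aravkin. Variable projection for non-smooth problems. \emph{SIAM J. Sci. Comput.}, 43, 2021. arXiv:1601.05011.
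\bibitem{Li} H.~Li, Y.~Tian, J.~Zhang and A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. \emph{NeurIPS}, 2021. arXiv:2104.08708.
\bibitem{LJJ} T.~Lin, C.~Jin and M.~I. Jordan. Near-optimal algorithms for minimax optimization. \emph{COLT}, 2020.
\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23:1092--1125, 2013.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Sharp fresh-gradient complexity of nonconvex--strongly-concave minimax optimization. arXiv:2610.00229, 2026.
\bibitem{Yan} Y.~Yan, Y.~Xu, L.~Zhang, X.~Wang and T.~Yang. Stochastic optimization for non-convex inf-projection problems. \emph{ICML}, 2020. arXiv:1908.09941.
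\bibitem{Yang} J.~Yang, A.~Orvieto, A.~Lucchi and N.~He. Faster single-loop algorithms for minimax optimization without strong concavity. \emph{AISTATS}, 2022.
\bibitem{ZhangF} F.~Zhang, H.~Zhang, W.~Wu, C.~Zhang, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Matching full-Hessian oracle complexity for nonconvex--strongly-concave minimax optimization. arXiv:2610.16771, 2026.
\bibitem{Zhang} S.~Zhang, J.~Yang, C.~Guzm\'an, N.~Kiyavash and N.~He. The complexity of nonconvex-strongly-concave minimax optimization. \emph{UAI}, 2021. arXiv:2103.15888.
\end{thebibliography}
\end{document}
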